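# Gradient descent with Armijo backtracking can converge to strict saddle points from open sets of starting points and parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with a small constant step avoids strict saddle points from almost every starting point. It has been an open question whether the usual backtracking line search has the same property, at least for generic parameters. We show that it does not. For every initial step, reduction factor and Armijo constant, there is a polynomial of degree at most four in four variables on which the method converges to a strict saddle point from an open set of starting points. The failure persists for all nearby parameters. These saddles lie on a line of critical points. For exactly prescribed parameters, the saddle can be nondegenerate and three variables suffice. A single smooth coercive function defeats every choice of parameters. Under explicit parameter restrictions, the construction extends to nonmonotone backtracking, to the bisection search for the weak Wolfe conditions, and to a nonmonotone adaptive trust region line search method with a constant model matrix. We also prove that, for almost every initial step, monotone backtracking avoids the strict saddles of a Morse function of at most three variables.

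**Keywords:** Unconstrained optimization; Line search; Nonmonotone trust region method; Strict saddle point; Convergence

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

with $f$ of class $C^2$, and write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A critical point is a *strict saddle* if the Hessian there has a negative eigenvalue. It is *nondegenerate* if the Hessian is invertible, and $f$ is a *Morse function* if all its critical points are nondegenerate.

The gradient method sets $x_{k+1}=x_k-\alpha_kg_k$. Backtracking takes for $\alpha_k$ the first of $\bar\alpha,\beta\bar\alpha,\beta^2\bar\alpha,\dots$ such that

$$f(x_k-\alpha g_k)-R_k+\sigma\alpha\|g_k\|^2\le0, \tag{2}$$

where

$$R_k=\eta f_{l(k)}+(1-\eta)f_k,\qquad f_{l(k)}=\max_{0\le j\le\min\{k,N\}}f_{k-j}. \tag{3}$$

The case $N=0$ is the rule of Armijo [1]. The case $\eta=1$ is the nonmonotone rule of Grippo et al. [2], and the convex combination is due to Ahookhosh et al. [3].

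Nocedal and Yuan [4] introduced backtracking after rejected trust region steps. Wang, Ding and Qu [5] combined this idea with (3) and the adaptive radius of Li [6]. Their global theorem concerns $\|g_k\|\to0$, while their rate theorem assumes that the Hessian at the limit is positive definite. Most of this literature leaves the same gap, and relies on the expectation that a descent method reaches a saddle point only by accident.

In 2016, Lee et al. [7] justified that expectation for small constant steps. They left open whether it holds for backtracking or Wolfe line searches. Later work covered non-isolated saddles [8], other first-order methods [9], and step sequences fixed in advance [10, 11].

The closest result is that of Muşat and Boumal [12], who raise the question again for the standard line search. They prove avoidance for every $f\in C^2$ and almost every $\bar\alpha$, but for a modified search in which the step cannot increase while the gradient is small. Some values of $\bar\alpha$ must be excluded, because one step can map an open set exactly onto a saddle [12, Remark 6]. Failures of that kind disappear when $\bar\alpha$ is chosen at random.

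We answer the question in the negative. The results are as follows.

* For any parameters of the monotone rule, there is a polynomial of degree at most four on $\mathbb R^4$ whose strict saddles attract an open set of pairs of starting point and parameters. The saddles lie on a line. With the parameters held fixed, a nondegenerate saddle in $\mathbb R^3$ attracts an open set. Both statements hold for the nonmonotone rule when $\sigma\le\beta$ (Theorem 3.1).
* One coercive $C^\infty$ function on $\mathbb R^4$ exhibits the failure for all these parameters (Corollary 3.1). Thus the theorem of [12] is false for the unmodified search.
* The construction applies to the weak Wolfe bisection search and to the method of [5] with a constant model matrix, in the parameter ranges of Theorems 3.2 and 3.3.
* For almost every $\bar\alpha$, the monotone rule avoids a nondegenerate strict saddle if its Hessian has at most two distinct positive eigenvalues, or satisfies $\lambda_{\max}\le|\lambda_{\min}|$ (Theorem 4.1).

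In our examples, the runs are infinite and every step map used is a diffeomorphism near the saddle. The attraction is produced by the test (2) itself. The iterates repeatedly come close to equality in (2), and the resulting decisions to accept or reject steer the unstable coordinate back.

This is the principle of relay and sliding mode control [13], also used in one-bit quantization [14]. The cubic coupling between curvature and oscillation that we use appears in the analysis of the edge of stability in [15]. The counting argument of Sect. 4 is inspired by data rate bounds in control [16] and by the vanishing entropy of piecewise isometries [17].

Section 2 states the algorithms and finds an exact tie in the line search. Section 3 proves convergence to saddle points, Sect. 4 proves the avoidance theorem, and Sect. 5 concludes.

## 2 The algorithms and a tie in the line search

Let $\Pi=(0,\infty)\times(0,1)^2\times[0,1]$.

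**Algorithm 2.1** (Gradient method with backtracking)

Step 0. Choose $x_0$, an integer $N\ge0$ and $\pi=(\bar\alpha,\beta,\sigma,\eta)\in\Pi$. Put $k=0$.

Step 1. Stop if $g_k=0$.

Step 2. Let $\alpha_k$ be the largest number $\beta^j\bar\alpha$, $j\ge0$, that satisfies (2).

Step 3. Put $x_{k+1}=x_k-\alpha_kg_k$, increase $k$ and return to Step 1.

The second algorithm is that of [5], with the BFGS matrices replaced by $I/\bar\alpha$ and with a constant weight $\eta$.

**Algorithm 2.2** (Nonmonotone adaptive trust region line search method)

Step 0. Choose $x_0,N,\pi$ as above, $\Delta_0>0$, $0<\mu_1<\mu_2<1$ and $0<\beta_1<1<\beta_2$. Put $c_0=1$ and $k=0$.

Step 1. Stop if $g_k=0$. Otherwise compute $d_k=-\min\{\bar\alpha,\Delta_k/\|g_k\|\}g_k$ and

$$\widehat\rho_k=\frac{R_k-f(x_k+d_k)}{f_{l(k)}-f_k-g_k^Td_k-\|d_k\|^2/(2\bar\alpha)}.$$

Step 2. If $\widehat\rho_k\ge\mu_1$, put $s_k=d_k$. Otherwise let $s_k$ be the first of $d_k,\beta d_k,\dots$ with $f(x_k+s_k)\le R_k+\sigma g_k^Ts_k$. Put $x_{k+1}=x_k+s_k$.

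Step 3. Let $c_{k+1}$ be $\beta_1c_k$ if $\widehat\rho_k<\mu_1$, $\beta_2c_k$ if $\widehat\rho_k\ge\mu_2$, and $c_k$ otherwise.

Step 4. Put $\Delta_{k+1}=c_{k+1}\|s_k\|\,\|g_{k+1}\|/\|g_{k+1}-g_k\|$, increase $k$ and return to Step 1.

**Assumption 2.1** Either $\eta N=0$ or $\sigma\le\beta$.

Rescaling $f$ allows us to construct the examples with $\bar\alpha=1$. We call the left side of (2) the *residual* of the step $\alpha$.

We first examine Algorithm 2.1 in the straight valley

$$\phi(t,z)=t+\tfrac12\lambda z^2,\qquad\lambda>2.$$

The steps $1$ and $\beta$ multiply $z$ by $p=1-\lambda$ and $p_\beta=1-\beta\lambda$, respectively. Suppose that the last $N$ steps were unit steps and decreased $\phi$. Then the residual of the next unit step is

$$-\Lambda+\gamma(\lambda)z^2, \tag{4}$$

where

$$\Lambda=1-\sigma+\eta N,\qquad \gamma(\lambda)=\sigma\lambda^2+\tfrac12\lambda(p^2-1)+\tfrac12\eta\lambda(1-p^{-2N})>0.$$

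Consider two words of $m+1$ steps that differ only in the order of the first two:

$$W_{+}=(1,\beta,1,\dots,1),\qquad W_{-}=(\beta,1,1,\dots,1).$$

**Definition 2.1** A *tie cycle* consists of integers $m\ge N+1$ and $J\ge N$ and numbers $\lambda>2$ and $Z=\Lambda/\gamma(\lambda)$ with the following properties.

(T1) We have $p^{2m}p_\beta^2=1$, $(1+\beta)\lambda\ne3$ and

$$\kappa:=\frac{2m}{\lambda-1}+\frac{2\beta}{\beta\lambda-1}>0.$$

(T2) Start on $\phi$ with $z^2=p^{-2J}Z$, take $J$ unit steps, and then follow $W_+$ or $W_-$. The first $J$ steps strictly decrease $\phi$, so the unit step at iteration $J$ has residual zero by (4). Apart from this one residual, on both paths each step taken has a negative residual, and the unit step has a positive residual wherever the step $\beta$ is taken.

Thus the line search may follow either word, and both lead back to the tie $z^2=Z$.

**Lemma 2.1** *Under Assumption 2.1, a tie cycle exists for every sufficiently large $m$ and, given $m$, every sufficiently large $J$. It can be chosen so that $\lambda\to2$ as $m\to\infty$.*

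*Proof* The function $(\lambda-1)^m|1-\beta\lambda|$ is less than 1 at $\lambda=2$. It tends to infinity with $m$ at each fixed $\lambda>2$ other than $1/\beta$. Let $\lambda$ be the first point above 2 where it equals 1. Then $\lambda\to2$ and $Z\to Z_\infty=\Lambda/(4\sigma)$.

Since $\lambda>2$ and $\lambda\to 2$, we have $(1+\beta)\lambda\neq3$ for large $m$. The second term of $\kappa$ is positive if $\beta\ge1/2$ and bounded if $\beta<1/2$. This proves (T1).

Each unit step with $z^2\le p^2Z$ decreases $\phi$ by $1+o(1)$ as $m\to\infty$. Hence (4) applies whenever the last $N$ steps were unit steps, and it gives the required signs. In the first $N$ iterations, the residual is at most $-(1-\sigma)+O(z^2)$. This is negative when $J$ is large.

The step $\beta$ is taken at $z^2=Z$ or $z^2=p^2Z$. At both points the residual of a step $\alpha$ tends to

$$-\eta N-(1-\sigma)(1+4Z_\infty)\alpha+4Z_\infty\alpha^2 .$$

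This function is strictly convex, nonpositive at 0 and zero at 1. It is therefore negative at $\beta$.

It remains to check the unit steps for which $\beta$ is among the last $N$ steps. Here $N\ge1$ and $z^2\to(1-2\beta)^2Z_\infty$. The decrease over the last $N$ steps tends to $N-1+\beta+4\beta(1-\beta)Z_\infty$. So the residual is at most

$$(1-\beta)\bigl[\eta-4\beta Z_\infty(4\sigma+\eta)\bigr]+o(1).$$

The bracket is negative if $\eta=0$. It is also negative if $\beta\ge\sigma$, since then

$$4\beta Z_\infty(4\sigma+\eta)\ge(1-\sigma+\eta)(4\sigma+\eta)>\eta .\qquad\square$$

## 3 Convergence analysis

Fix a tie cycle. Denote its numbers by $\lambda_0$ and $Z_0$, keep $p,p_\beta,\kappa$ at their values for $\lambda_0$, and put $\tau=m+\beta$. For $x=(w,z,u,v)$, define

$$f(x)=\frac\varepsilon2w^2+\frac\lambda2z^2-\varepsilon u^2+\frac{a_1}2uw^2+\frac{a_2}2(u+v)z^2+\frac{a_3}4w^4+\frac{a_4}4z^4 . \tag{5}$$

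Each point $(0,0,0,v)$ is a strict saddle, with Hessian $\operatorname{diag}(\varepsilon,\lambda+a_2v,-2\varepsilon,0)$.

For small $\varepsilon>0$, we choose $\lambda=\lambda_0+O(\varepsilon)$ so that

$$(1-\lambda)^{2m}(1-\beta\lambda)^2=q:=(1-\varepsilon)^{2m}(1-\beta\varepsilon)^2 . \tag{6}$$

This is possible because the logarithmic derivative of the left side at $\lambda_0$ is $\kappa\ne0$. Note that $q=1-2\tau\varepsilon+O(\varepsilon^2)$.

We use coordinates $(r,\theta,U,V)$ defined by

$$\varepsilon^2w^2=r,\qquad z^2=rZ\exp(r\theta),\qquad u=rU,\qquad v=rV, \tag{7}$$

where $Z$ is specified in Lemma 3.1. The signs of $w$ and $z$ do not matter, since $f$ is even in each.

The coefficients $a_1,a_2$ will be independent of $\varepsilon$, whereas $a_3,a_4$ will depend on it. We first let $r\to0$ with everything else fixed. Terms $O(r^j)$ refer to this limit and are uniform for $(\theta,U,V)$ in compact sets. All other asymptotic statements refer to $\varepsilon\to0$.

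The unit step $T(x)=x-\nabla f(x)$ is an analytic diffeomorphism near 0. After $N$ unit steps that decrease $f$, the residual of the unit step at $x$ is

$$\Gamma(x)=f(Tx)-\eta f(T^{-N}x)-(1-\eta)f(x)+\sigma\|\nabla f(x)\|^2 .$$

**Lemma 3.1** *There is $Z=Z_0+O(\varepsilon)$, independent of $a_1,\dots,a_4$, such that*

$$\Gamma=\gamma(\lambda)Z\,r^2\bigl(\theta+P(U,V)+O(r)\bigr),\qquad P=P_0+P_1U+P_2V+P_3U^2 . \tag{8}$$

*The coefficients $P_1=O(1)$, $P_2=O(1)$ and $P_3=-4\varepsilon^2+O(\varepsilon^3)$ do not depend on $a_3,a_4$. The coefficient $P_0$ is affine in $(a_3,a_4)$, with slopes $-2\varepsilon^{-3}(1+O(\varepsilon))$ and $O(1)$.*

*Proof* The function $\Gamma$ has no constant or linear terms and is even in $w$ and in $z$. On $z=0$ it does not depend on $v$. Hence, under (7),

$$\Gamma=\gamma_0w^2+\gamma(\lambda)z^2+\gamma_1u^2+\gamma_2uw^2+(\gamma_3u+\gamma_4v)z^2+\gamma_5w^4+\gamma_6w^2z^2+\gamma_7z^4+O(r^3).$$

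The coefficient of $z^2$ is computed as in (4). All coefficients are polynomials in the $a_i$ and are analytic in $(\varepsilon,\lambda)$ near $(0,\lambda_0)$.

Replacing $f(x)$ by $t^{-2}f(tx)$ replaces $\Gamma(x)$ by $t^{-2}\Gamma(tx)$. It multiplies $a_1,a_2$ by $t$ and $a_3,a_4$ by $t^2$. So the quadratic coefficients of $\Gamma$ do not involve the $a_i$, and the cubic ones are linear in $(a_1,a_2)$. Each quartic coefficient is a quadratic form in $(a_1,a_2)$ plus a linear form in $(a_3,a_4)$. When $a_1=a_2=0$ the variables separate. Therefore $a_3$ occurs only in $\gamma_5$, and $a_4$ only in $\gamma_7$.

On the invariant hyperplane $z=0$, the function $f$ is linear in $(\varepsilon,a_1,a_3)$. By Taylor's formula, $\Gamma$ equals $-\Lambda\|\nabla f\|^2$ there, up to terms of order at least three in these three parameters. Also, on $z=0$,

$$\|\nabla f\|^2=w^2(\varepsilon+a_1u+a_3w^2)^2+\bigl(2\varepsilon u-\tfrac12a_1w^2\bigr)^2 ,$$

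and the two terms in $uw^2$ cancel. It follows that

$$\gamma_0=-\Lambda\varepsilon^2+O(\varepsilon^3),\quad \gamma_1=-4\Lambda\varepsilon^2+O(\varepsilon^3),\quad \gamma_2=O(\varepsilon^2),\quad \frac{\partial\gamma_5}{\partial a_3}=-2\Lambda\varepsilon+O(\varepsilon^2).$$

Put $Z=-\gamma_0/(\varepsilon^2\gamma(\lambda))$. Then the terms of order $r$ cancel, and $\gamma(\lambda)Z=\Lambda+O(\varepsilon)$. The terms of order $r^2$ give (8). $\square$

We index the two words by $e=\pm1$ and put

$$\omega=1-p_\beta^2+\beta(p^2-1)>0,\qquad b_2^0=\tfrac14\omega Z_0a_2,\qquad b_1^0=b_2^0+\tfrac14\beta(1-\beta)a_1 .$$

**Lemma 3.2** *The word $W_e$ sends $(r,\theta,U,V)$ to $\bigl(qr+O(r^2),\ \theta^++O(r),\ U^++O(r),\ V^++O(r)\bigr)$, where*

$$qU^+=\chi U-B_1-b_1e,\qquad qV^+=V-B_2-b_2e,\qquad q\theta^+=\theta+\ell_1^eU+\ell_2V+C^e . \tag{9}$$

*The coefficients satisfy*

$$\chi=1+2\tau\varepsilon+O(\varepsilon^2),\quad B_1=\frac{\tau a_1}{2\varepsilon^2}+O(\varepsilon^{-1}),\quad b_i\to b_i^0,\quad \ell_1^e\to\kappa a_2+2\tau a_1,\quad \ell_2\to\kappa a_2 .$$

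*Only $C^e$ depends on $(a_3,a_4)$. It is affine in them, with slopes $2\tau\varepsilon^{-2}(1+O(\varepsilon))$ and $S_e+o(1)$, where $S_+\ne S_-$.*

*Proof* Let $\alpha_0,\dots,\alpha_m$ be the letters of $W_e$, and put

$$A_j=\prod_{i<j}(1-\alpha_i\varepsilon)^2,\qquad H_j=Z\prod_{i<j}(1-\alpha_i\lambda)^2 .$$

By (5), after $j$ steps we have $(\varepsilon^2w^2,z^2,u,v)=r(A_j,H_j,U_j,V_j)+O(r^2)$. Here $U_0=U$, $V_0=V$ and

$$U_{j+1}=(1+2\alpha_j\varepsilon)U_j-\frac{\alpha_j}2\Bigl(\frac{a_1A_j}{\varepsilon^2}+a_2H_j\Bigr),\qquad V_{j+1}=V_j-\frac{\alpha_j}2a_2H_j . \tag{10}$$

Since $A_{m+1}=q$, we get $qU^+=U_{m+1}$ and $qV^+=V_{m+1}$. In the total change of $\log(z^2/w^2)$, the terms of order zero cancel by (6). The terms of order $r$ give

$$q\theta^+=\theta+\sum_{j=0}^m\Bigl[\frac{2\alpha_j}{\alpha_j\lambda-1}\bigl(a_2(U_j+V_j)+a_4H_j\bigr)+\frac{2\alpha_j}{1-\alpha_j\varepsilon}\Bigl(a_1U_j+\frac{a_3A_j}{\varepsilon^2}\Bigr)\Bigr].$$

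Let $-B_i$ and $-b_i$ be the half sum and half difference of the constant terms that (10) produces for the two words. This yields (9), the estimates for $\chi,B_1,\ell_1^e,\ell_2$, and the slope in $a_3$.

The two words have the same $\alpha_j,A_j,H_j$ for $j\ge2$, so only the first two steps contribute to $b_i$. The difference of the two sums $\sum\alpha_jH_j$ tends to $\omega Z_0$. For the terms in $a_1$, we use

$$\bigl[(1+2\beta\varepsilon)+\beta(1-\varepsilon)^2\bigr]-\bigl[\beta(1+2\varepsilon)+(1-\beta\varepsilon)^2\bigr]=\beta(1-\beta)\varepsilon^2 .$$

This proves $b_i\to b_i^0$. Finally,

$$S_+-S_-=-2Z_0\Bigl[\frac{1-p_\beta^2}{p}-\frac{\beta(1-p^2)}{p_\beta}\Bigr]=\frac{2Z_0\beta(1-\beta)\lambda_0^2\bigl((1+\beta)\lambda_0-3\bigr)}{p\,p_\beta},$$

which is nonzero by (T1). $\square$

**Lemma 3.3** *Put $\delta=\tau\varepsilon$ and $\Sigma=\varepsilon(\theta+P(U,V))$. One can choose $a_1,\dots,a_4$, with $a_2\ne0$, and invertible affine changes $U\mapsto\xi_1$ and $V\mapsto\xi_2$, so that (9) becomes*

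$$\begin{aligned}\xi_1^+&=\xi_1+\delta\bigl(4\xi_1-e+o(1)\bigr),\\ \xi_2^+&=\xi_2+\delta\bigl(2\xi_2-e+o(1)\bigr),\\ \Sigma^+&=\Sigma+e-14\xi_1+6\xi_2+o(1).\end{aligned} \tag{11}$$

*The errors are uniform on bounded sets of $(\Sigma,\xi_1,\xi_2)$.*

*Proof* Since $\kappa\omega Z_0>0$, we can choose $a_2$ and then $a_1$ so that

$$\kappa a_2b_2^0=6\tau,\qquad \kappa a_2b_1^0=-14\tau . \tag{12}$$

Put

$$\bar U=\frac{B_1}{\chi-q}=\frac{a_1}{8\varepsilon^3}+O(\varepsilon^{-2}),\qquad \bar V=\frac{B_2}{1-q},\qquad \bar P=P(\bar U,\bar V),$$

and let $X=\varepsilon(U-\bar U)$ and $Y=\varepsilon(V-\bar V)$. Then

$$qX^+=\chi X-\varepsilon b_1e,\qquad qY^+=Y-\varepsilon b_2e . \tag{13}$$

With $\xi_1=\tau X/b_1^0$ and $\xi_2=\tau Y/b_2^0$, this gives the first two lines of (11).

By Lemma 3.1, the function $\widetilde P(X,Y)=\varepsilon(P(U,V)-\bar P)$ has the form

$$\widetilde P=\Bigl(-\frac{a_1}\varepsilon+O(1)\Bigr)X+O(1)\,Y+O(\varepsilon)X^2 .$$

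Hence (13) gives

$$q\widetilde P(X^+,Y^+)-\widetilde P(X,Y)=-a_1(2\tau X-b_1e)+O(\varepsilon).$$

The last equation of (9) reads

$$q\Sigma^+=\Sigma+\ell_1^eX+\ell_2Y+q\widetilde P(X^+,Y^+)-\widetilde P(X,Y)+D^e,$$

where $D^e=\varepsilon\bigl(\ell_1^e\bar U+\ell_2\bar V+C^e-(1-q)\bar P\bigr)$. The terms $2\tau a_1X$ cancel, and we obtain

$$q\Sigma^+=\Sigma+\kappa a_2(X+Y)+a_1b_1e+D^e+o(1). \tag{14}$$

The coefficients $a_3,a_4$ enter (14) only through the constants $D^e$. In particular, they do not affect the error term. By Lemmas 3.1 and 3.2, $D^e$ is affine in $(a_3,a_4)$ with slopes $\varepsilon^{-1}(6\tau+o(1))$ and $\varepsilon(S_e+o(1))$. The determinant of these slopes tends to $6\tau(S_--S_+)\ne0$.

For small $\varepsilon$, we can therefore choose $a_3,a_4$ so that $D^e=(1-a_1b_1)e$ for both values of $e$. Now (12) and (14) give the third line of (11). $\square$

By (8), the line search selects $e=+1$ when $\Sigma<0$ and $e=-1$ when $\Sigma>0$, up to an error $O(r)$. This keeps $\Sigma$ bounded, which forces the average of $e$ to follow $14\xi_1-6\xi_2$. That average is a stabilizing feedback for $\xi$, as the next lemma shows.

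**Lemma 3.4** *For small $\varepsilon$, there is a compact set $K$ in $(\theta,U,V)$-space, with nonempty interior, that has the following property. The map (9) with $e=+1$ sends $K\cap\{\Sigma\le1/4\}$ into the interior of $K$, and the map with $e=-1$ sends $K\cap\{\Sigma\ge-1/4\}$ into the interior of $K$.*

*Proof* Put $\zeta_i=\xi_i+\delta\Sigma$. Then $(\Sigma,\zeta)$ are global coordinates, and on bounded sets (11) gives

$$\zeta^+=(I+\delta M)\zeta+o(\delta),\qquad M=\begin{pmatrix}-10&6\\-14&8\end{pmatrix}.$$

The eigenvalues of $M$ are $-1\pm i\sqrt3$. So there is a norm $|\cdot|$ in which $|I+\delta M|\le1-\delta/2$ for small $\delta$. Scale it so that $|14\zeta_1-6\zeta_2|\le|\zeta|/2$, and let

$$K=\{|\zeta|\le1,\ |\Sigma|\le2\}.$$

On $K$ we have $|\zeta^+|\le1-\delta/2+o(\delta)<1$. If $e=+1$ and $-2\le\Sigma\le1/4$, then $-3/2+o(1)\le\Sigma^+\le7/4+o(1)$. The case $e=-1$ is symmetric. $\square$

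We can now prove the main result.

**Theorem 3.1** (Convergence to strict saddles) *Let $N\ge0$ and $\pi_0\in\Pi$ satisfy Assumption 2.1.*

*(a) There is a polynomial of degree at most four on $\mathbb R^3$ with a nondegenerate strict saddle to which Algorithm 2.1, with parameters $\pi_0$, converges from a nonempty open set of starting points.*

*(b) There are a polynomial of degree at most four on $\mathbb R^4$, a neighborhood $\mathcal O$ of $\pi_0$ in $\Pi$, and an open set $\Omega\subset\mathbb R^4\times\mathcal O$ that projects onto $\mathcal O$, such that Algorithm 2.1 converges to a strict saddle $x^*(\pi)$ for every $(x_0,\pi)\in\Omega$.*

*In both cases the runs are infinite and converge R-linearly. The starting points can be restricted so that all iterates and trial points lie in any given neighborhood of the limit.*

*Proof* Take a tie cycle from Lemma 2.1. The rest of the proof uses only Definition 2.1. Let $f$ be given by (5) and Lemma 3.3.

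*The tests other than the tie.* Let $x$ have coordinates (7). Consider the path $T^{-J}x,\dots,x$ followed by either word. At its iterates and trial points, divide all differences of function values and all inner products of gradients by $r$. As $r\to0$, only the terms $\frac12\varepsilon w^2+\frac12\lambda z^2$ contribute to these quotients.

A step $\alpha$ changes $\frac12\varepsilon w^2$ by $-\alpha(1-\alpha\varepsilon/2)\varepsilon^2w^2+O(r^2)$. Therefore the limiting quotients tend, as $\varepsilon\to0$, to the corresponding quantities for $\phi$.

Fix $\varepsilon$ so small that Lemma 3.4 holds and the finitely many strict inequalities in (T2) hold for these limits. Then they hold for $f$ whenever $(\theta,U,V)\in K$ and $r$ is small.

*Trapping.* Start Algorithm 2.1 at $T^{-J}x$, with $(\theta,U,V)\in K$ and $0<r<r_0$. It reaches $x$ by unit steps. It then follows $W_+$ if $\Gamma(x)\le0$, and $W_-$ otherwise. For small $r_0$, (8) shows that $\Sigma\le1/4$ in the first case and $\Sigma\ge-1/4$ in the second.

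By Lemmas 3.2 and 3.4 and compactness, the end point of the word again has $(\theta,U,V)\in K$. Its value of $r$ is positive and at most $\frac12(1+q)r$. The last $N$ steps of either word are unit steps, because $m\ge N+1$. So the stored function values are again those along the backward orbit of $T$, and the argument repeats.

Hence $r$ tends to zero geometrically, and $x_k\to0$ R-linearly. Points with $(\theta,U,V)$ in the interior of $K$ give an open set of starting points. Reducing $r_0$ confines the runs to any given neighborhood of 0.

*Proof of (a).* Delete $v$ from (5), and delete $V,Y,\xi_2,\zeta_2$ from Lemmas 3.1–3.4. The proofs are unchanged, with $M=(-10)$. The Hessian at the origin is now $\operatorname{diag}(\varepsilon,\lambda,-2\varepsilon)$.

*Proof of (b).* Keep $f$ and $K$ fixed, and let $\pi=(\bar\alpha,\beta,\sigma,\eta)$ vary near $\pi_0$. For small $\varepsilon$, the left side of (6) has a nonzero derivative at $\lambda$. The implicit function theorem gives an analytic solution $\lambda(\pi)$ of

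$$(1-\bar\alpha\lambda(\pi))^{2m}(1-\beta\bar\alpha\lambda(\pi))^2=(1-\bar\alpha\varepsilon)^{2m}(1-\beta\bar\alpha\varepsilon)^2,\qquad\lambda(\pi_0)=\lambda .$$

Put $x^*(\pi)=\bigl(0,0,0,(\lambda(\pi)-\lambda)/a_2\bigr)$. Moving the origin to $x^*(\pi)$ turns $f$ into the polynomial (5) with $\lambda(\pi)$ in place of $\lambda$. Define $T$, $\Gamma$ and the two words with the steps $\bar\alpha$ and $\beta\bar\alpha$. Choose $Z(\pi)$ so that the terms of order $r$ in $\Gamma$ cancel, and use the coordinates (7) centered at $x^*(\pi)$.

For every such $\pi$, the constant term in the change of $\log(z^2/w^2)$ and the term of order $r$ in $\Gamma$ vanish exactly. Hence the two return maps and $\Gamma/r^2$ extend analytically to $r=0$, jointly in $(r,\theta,U,V,\pi)$. So do the quotients in the first part of the proof.

At $(r,\pi)=(0,\pi_0)$, all the inclusions and inequalities used above hold strictly on compact sets. They persist for $r<r_0$ and $\pi$ in a neighborhood $\mathcal O$ of $\pi_0$. Let $\Omega$ consist of the pairs $(T^{-J}x,\pi)$ with $\pi\in\mathcal O$, $0<r<r_0$ and $(\theta,U,V)$ in the interior of $K$. This set has the required properties. $\square$

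*Remark 3.1* Part (b) needs no exact relation between $f$ and the parameters. The line search itself steers $v$ to the point of the critical line at which the tie recurs.

**Corollary 3.1** *There is one function $F\in C^\infty(\mathbb R^4)$, with $F(x)\ge\|x\|^2$, that has the following property. For every $N$ and $\pi$ satisfying Assumption 2.1, Algorithm 2.1 converges to a strict saddle of $F$ from a nonempty open set of starting points.*

*Proof* For each $N$, countably many of the neighborhoods in Theorem 3.1(b) cover the admissible parameters. We may choose them and the starting points so that all iterates and trial points lie in the unit ball. Enumerate the resulting polynomials, over all $N$, as $f^{(i)}$.

Take points $o_i\to\infty$ at mutual distance at least 5. Take smooth cutoffs $0\le\psi_i\le1$ that equal 1 within distance $3/2$ of $o_i$ and vanish beyond distance 2. Choose $C_i$ so that $f^{(i)}(x-o_i)+C_i\ge\|x\|^2$ on the support of $\psi_i$. Then

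$$F(x)=\Bigl(1-\sum_i\psi_i(x)\Bigr)\|x\|^2+\sum_i\psi_i(x)\bigl(f^{(i)}(x-o_i)+C_i\bigr)$$

has the stated property, since translations and additive constants do not affect the algorithm. $\square$

The weak Wolfe search of [18] adds to the monotone test the condition $\nabla f(x_k-\alpha g_k)^Tg_k\le\sigma'\|g_k\|^2$. It starts from $\bar\alpha$ and doubles or bisects until both conditions hold.

**Theorem 3.2** (Wolfe line search) *If $0<2\sigma\le\sigma'<1$, then both parts of Theorem 3.1 hold for the gradient method with this search, with $(\bar\alpha,\sigma,\sigma')$ as parameters.*

*Proof* Take $N=J=0$, $m=1$, $\beta=1/2$ and $\lambda=3$. Then (T1) holds and $9Z=2(1-\sigma)/(1+2\sigma)$. On $\phi$, the two Wolfe conditions read

$$1-\sigma'\le\frac{27\alpha z^2}{1+9z^2}\le2(1-\sigma).$$

Along the two words, the middle expression takes the following values.

| $(z^2,\alpha)$ | $(Z,1)$ | $(4Z,1)$ | $(4Z,\frac12)$ | $(Z,\frac12)$ | $(Z/4,1)$ |
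|---|---|---|---|---|---|
| value divided by $1-\sigma$ | $2$ | $\frac8{3-2\sigma}$ | $\frac4{3-2\sigma}$ | $1$ | $\frac1{1+\sigma}$ |

Since $\sigma<1/2$, (T2) holds. Since $(1-\sigma)/(1+\sigma)>1-\sigma'$, every step taken satisfies the curvature condition strictly. These strict inequalities pass to $f$ as in the proof of Theorem 3.1. On the runs constructed there, the Wolfe search therefore returns the same steps as backtracking. $\square$

**Theorem 3.3** (Adaptive trust region method) *Suppose that $\beta=1/2$ and $\sigma\le\mu_1/2$, and that $N=0$ or $\eta\ge\mu_2$. Then both parts of Theorem 3.1 hold for Algorithm 2.2. In part (b), the nearby parameters are required to keep these inequalities on $\sigma$ and $\eta$.*

*Proof* If $\Delta_k\ge\bar\alpha\|g_k\|$, then $d_k=-\bar\alpha g_k$. In that case $\widehat\rho_k\ge\mu_1$ implies (2) for $\bar\alpha$, so the two algorithms take the same step. It suffices to show that the radius is never active. As before, we take $\bar\alpha=1$; the strict estimates below persist for nearby parameters.

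Use Lemma 2.1 with large $m$ and $J\ge m+1$. Call an iteration *quiet* if the corresponding iterate for $\phi$ has $z^2\le1/20$. Since $Z_\infty>1/4$, the step there is a unit step.

At a quiet iteration on $\phi$, the decrease is $1+o(1)$ as $m\to\infty$, which exceeds $\frac12\|g_k\|^2$. Also $\|g_{k+1}-g_k\|=\lambda^2|z|<\|s_k\|$. Both strict inequalities pass to $f$. At a quiet iteration with inactive radius, we therefore have $\widehat\rho_k\ge\mu_2$ and $\Delta_{k+1}>c_{k+1}\|g_{k+1}\|$.

The other iterations form one block around each tie, of length at most $m_0=2+\log(20Z_0)/\log p^2$. Because $\beta=1/2$, we have $m\log p^2=-\log p_\beta^2\to\infty$. Hence $m_0=o(m)$. Choose $m$ so that $\lambda_0<3$ and

$$\beta_2^{\,m+1-m_0}\beta_1^{\,m_0}\ge3 .$$

Each block is preceded by at least $m+1-m_0$ quiet iterations. Near the saddle $\|\nabla^2f\|<3$, so $\|s_k\|>\|g_{k+1}-g_k\|/3$ at every iteration. Finally, $\|g_0\|<\Delta_0$ when $r_0$ is small.

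Induction on $k$ now gives $c_{k+1}\ge1$ after each quiet iteration and $c_{k+1}\ge3$ after every other one. In both cases $\Delta_{k+1}>\|g_{k+1}\|$. $\square$

## 4 Saddle points that are avoided

The next result shows that the initial step in Theorem 3.1(a) is necessarily exceptional when the rule is monotone.

**Theorem 4.1** *Let $f\in C^2(\mathbb R^n)$, $N=0$ and $\beta,\sigma\in(0,1)$. Let $x^*$ be a nondegenerate strict saddle with Hessian $A$. Suppose that*

*(i) $\lambda_{\max}(A)\le|\lambda_{\min}(A)|$, or*

*(ii) $A$ has at most two distinct positive eigenvalues.*

*Then, for almost every $\bar\alpha>0$, the starting points from which Algorithm 2.1 converges to $x^*$ form a null set. In particular, if $n\le3$ and $f$ is a Morse function, then for almost every $\bar\alpha$, almost no starting point leads to a strict saddle.*

*Proof* Let $\lambda_1,\dots,\lambda_\nu$ be the distinct positive eigenvalues of $A$, and let $E_+$ be the sum of their eigenspaces.

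*Choice of $\bar\alpha$.* For each $x$, the matrix $I-\alpha\nabla^2f(x)$ is singular for only finitely many $\alpha$. By Fubini's theorem, for almost every $\bar\alpha$ all the maps $x\mapsto x-\beta^j\bar\alpha\nabla f(x)$ have an invertible derivative almost everywhere. Their preimages of null sets are then null. This observation is from [12]. It disposes of the runs that reach $x^*$ in finitely many steps. It also reduces the theorem to showing that all other runs converging to $x^*$ enter a fixed null set.

We exclude countably many further values of $\bar\alpha$, so that $a\lambda_i\notin\{1,2-2\sigma\}$ for every trial step $a$, and

$$\det\Bigl(\prod_{0\le j<j_l}(1-a_j\lambda_i)^2\Bigr)_{l,i=1}^{\nu}\ne0 \tag{15}$$

for all trial steps $a_j$ and all $0=j_1<\dots<j_\nu$. To see that this is possible, fix the ratios $a_j/\bar\alpha$. Then (15) is a polynomial in $\bar\alpha$. Its leading coefficient is a positive multiple of the generalized Vandermonde determinant $\det(\lambda_i^{2j_l})$, which is nonzero.

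*Limiting words.* Put $Q_a(h)=a\,h^TAh-(2-2\sigma)\|h\|^2$. Along an infinite run converging to $x^*$, the residual of a trial step $a$ is $\frac a2\bigl(Q_a(g_k)+o(\|g_k\|^2)\bigr)$, and

$$g_{k+1}=(I-\alpha_kA)g_k+o(\|g_k\|). \tag{16}$$

The steps eventually lie in a finite set $\mathcal A$ that does not depend on the run. For large $k$, we have $f_k-f_{k+1}\ge c\|g_k\|^2$ and $0\le f_k-f(x^*)\le C\|g_k\|^2$. Consequently

$$\|g_j\|\le C'\rho^{\,j-k}\|g_k\|\qquad(j\ge k), \tag{17}$$

with $C'$ and $\rho<1$ independent of the run.

By (16), the norm of the component of $g_j$ orthogonal to $E_+$ decreases by at most $o(\|g_j\|)$ in one step. It tends to zero. Summing over $j\ge k$ and using (17) shows that this component of $g_k$ is $o(\|g_k\|)$. In particular, no infinite run converges to $x^*$ if $\nu=0$.

Call a word $(a_0,\dots,a_{L-1})\in\mathcal A^L$ *admissible* if there is a unit vector $h_0\in E_+$ such that, with $h_{j+1}=(I-a_jA)h_j$,

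$$Q_{a_j}(h_j)\le0,\qquad\text{and}\qquad Q_{a_j/\beta}(h_j)\ge0\ \text{ if }a_j<\bar\alpha .$$

Passing to a limit of $g_k/\|g_k\|$ shows that every word occurring infinitely often in the run is admissible.

*There are polynomially many admissible words.* The matrices $I-aA$ commute. Hence $h_j$ depends only on $h_0$ and on how often each letter has occurred. Each $Q_a(h_j)$ is therefore one of at most $|\mathcal A|(L+1)^{|\mathcal A|}$ linear forms in the $\nu$ squared norms of the spectral components of $h_0$. These forms have only polynomially many sign patterns in $L$, with zero counted as a sign.

Since $Q_a(h_j)$ increases strictly with $a$, a sign pattern determines the next letter unless some $Q_a(h_j)$ vanishes. In that case there are at most two choices.

For a fixed $a$, such a tie occurs fewer than $\nu$ times along a word. Otherwise, shift the first tie to time zero and let $h^{(i)}$ be the spectral components there. The nonzero vector $\bigl((a\lambda_i-2+2\sigma)\|h^{(i)}\|^2\bigr)_i$ would lie in the kernel of the matrix in (15). So each sign pattern gives at most $2^{\nu|\mathcal A|}$ words.

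*A null set.* Let $E$ be the eigenspace of $\lambda_{\min}(A)$, and put $\vartheta=1+|\lambda_{\min}(A)|\min\mathcal A$. The matrix $\prod_j(I-a_jA)$ multiplies $E$ by a factor at least $\vartheta^L$. Call the word *dominated* if this factor strictly exceeds the norm of the matrix on $E^\perp$. Take $L$ so large that there are fewer than $\vartheta^L/4$ admissible words.

Consider pairs of points whose difference has an $E$-component at least as long as its $E^\perp$-component. In a small closed ball about $x^*$, the nonlinear map of each dominated word preserves this condition. It also expands the $E$-component of the difference by at least $\vartheta^L/2$.

Fix a line parallel to a vector of $E$. The points on it that stay in the ball under a given sequence of $j$ dominated admissible words form a set of diameter $O((2/\vartheta^L)^j)$. There are fewer than $(\vartheta^L/4)^j$ such sequences. So the points that stay in the ball under some infinite sequence of these words form a compact set that meets each such line in a null set. By Fubini's theorem, this compact set is null.

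Under (i), every word is dominated, and the proof is complete. The same argument covers all runs whose step is eventually a constant $a$: take for $E$ the sum of the eigenspaces of $I-aA$ of largest modulus, and use a single word.

*Case (ii).* If $\nu=1$, the step is eventually constant. Let $\nu=2$, and let $t_k\in[0,1]$ be the proportion of the second eigenspace in the squared norm of the $E_+$-component of $g_k$. By (16), $t_{k+1}=\Psi_{\alpha_k}(t_k)+o(1)$. Here $\Psi_a$ multiplies $t/(1-t)$ by $(1-a\lambda_2)^2/(1-a\lambda_1)^2$, which differs from 1 by (15).

There is $t'>0$ such that the step equals a fixed $a$ whenever $t_k\le t'$ and $k$ is large. If the multiplier of $\Psi_a$ is less than 1, then $[0,t']$ is eventually invariant. If it exceeds 1, then $[t'',1]$ is eventually invariant for a fixed $t''\in(0,t')$. The same reasoning applies near $t=1$.

So either the step is eventually constant, or $t_k$ eventually stays in a fixed compact subset of $(0,1)$. In the second case, both spectral components of the limiting vector $h_0$ are bounded away from zero, and $\|h_L\|\le C'$ by (17). The matrix of every recurring word is then bounded on $E_+$, independently of $L$. For large $L$, these words are dominated, and the run enters the null set constructed above.

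The last assertion follows because a Morse function has only countably many critical points. $\square$

## 5 Conclusions

Standard backtracking does not inherit the saddle avoidance property of gradient descent with a small constant step. Choosing the starting point and all the line search parameters at random does not restore it, even for polynomials of degree at most four. The cause is a recurring near tie in the acceptance test, which lets the line search act as a stabilizing feedback. In the parameter ranges stated, the same mechanism affects nonmonotone searches, the weak Wolfe bisection search and the adaptive trust region method with a constant model matrix.

The examples assume exact arithmetic, and the open sets that we construct are thin. Those that persist under changes of the parameters use non-isolated saddles. We have not determined whether, for almost every initial step, backtracking avoids every nondegenerate strict saddle in dimension four or more. Theorem 4.1 settles this for the monotone rule under its two spectral conditions.
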